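# Saddle avoidance and exact recovery for alternating steepest descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanner and Wei proved that limit points of their matrix completion algorithms ASD and ScaledASD are stationary, assuming full rank in the scaled case. We identify these limit points in terms of the condition number $\chi$ of the two least squares subproblems. For any data and almost every starting point, a limit point with $\chi<2$ is the limit of the whole sequence and has a positive semidefinite Hessian. An example shows that some bound on $\chi$ is needed. Under random sampling, such a limit point is a factorization of the sampled matrix. This requires no special initialization, no penalty, and no incoherence assumption on the iterates or their limit. For an $n\times n$ matrix of rank $r$, incoherence $\mu$ and condition number $\kappa$, it suffices to observe $O(n\nu(\log n+\log^2\nu))$ entries, where $\nu=\mu r\min\{\kappa^2,r\}$. For incoherent limit points one can take $\nu=\mu r$.

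*Keywords:* Matrix completion, alternating steepest descent, exact line-search, strict saddle points, exact recovery

## 1. Introduction

Matrix completion asks for a low rank matrix $Z^0\in\mathbb R^{m\times n}$ given only its entries on a set $\Omega$. Let $P_\Omega$ set all other entries to zero. Many practical methods work with factors $X\in\mathbb R^{m\times r}$, $Y\in\mathbb R^{r\times n}$ and minimize

$$f(X,Y)=\tfrac12\|P_\Omega(Z^0-XY)\|_F^2. \tag{1}$$

The algorithms ASD and ScaledASD of Tanner and Wei [20] alternate between the factors, taking one exact line-search step in each. By [20, Thms. 3.2 and 4.1], every limit point of ASD and every full rank limit point of ScaledASD is stationary. This leaves open whether the sequence converges, whether the limit can be a saddle, and whether it recovers $Z^0$.

Three lines of work bear on these questions. The first concerns general descent methods. Convergence of the whole sequence is usually deduced from the Łojasiewicz inequality [1, 21]. Block gradient methods with small fixed stepsizes almost surely avoid *strict saddles*, which are stationary points whose Hessian has a negative eigenvalue [15, 19]. The question for greedy stepsizes was raised in [16], and a modified backtracking rule is treated in [18]. These results use the stable manifold theorem for smooth maps. They do not apply to ASD, whose iteration map is in general not differentiable at a stationary point.

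The second line shows that matrix completion has no spurious local minima once a penalty on large rows is added [6, 8, 9]. For positive semidefinite matrices, Chen and Li [6] need $O(n\max\{\mu r\kappa\log n,\mu^2r^2\kappa^2\})$ entries. The penalty supplies the incoherence used in the proofs, and (1) has no such penalty.

The third line, starting from [3], concerns the number of entries needed for recovery. The lower bound $\mu rn\log n$ of [4] is attained by nuclear norm minimization [11, 22] and by a continuation method [12]. It is nearly attained by Riemannian methods with a multiscale initialization [2]. These nonconvex guarantees control the iterates from a prescribed start and do not cover an arbitrary one.

We analyze ASD and ScaledASD without modifying them. *For almost every starting point, a limit point at which both least squares subproblems have condition number below two is the limit of the sequence and is not a strict saddle. Under random sampling it is a factorization of $Z^0$.* For square matrices the sample size has the optimal order $\mu rn\log n$ whenever $\min\{\kappa,r\}$ is bounded and $\mu r\le e^{\sqrt{\log n}}$. As in [20], these are statements about limit points, and we do not prove that a suitable limit point exists. For ScaledASD, however, its existence is also necessary for convergence to a factorization of $Z^0$.

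Sec. 2 recalls the algorithms and defines $\chi$. Sec. 3 gives the convergence analysis for arbitrary data, together with an example of an attracting saddle. Sec. 4 proves recovery under random sampling, and Sec. 5 concludes.

## 2. Alternating steepest descent

Throughout, $1\le r<m\le n$, every row and column contains an observed entry, and at least one entry is missing. Let $R=P_\Omega(Z^0-XY)$ denote the current residual. Put $S_X=S_Y=I$ for ASD, and $S_X=X^TX$, $S_Y=YY^T$ for ScaledASD.

> **Algorithm 1** (ASD and ScaledASD, [20])
>
> **Input:** $P_\Omega(Z^0)$, $X_0$, $Y_0$
>
> **Repeat**
> 1. $d=RY^TS_Y^{-1}$, $\quad t=\langle RY^T,d\rangle/\|P_\Omega(dY)\|_F^2$, $\quad X\leftarrow X+td$
> 2. $d=S_X^{-1}X^TR$, $\quad s=\langle X^TR,d\rangle/\|P_\Omega(Xd)\|_F^2$, $\quad Y\leftarrow Y+sd$

A half step with $d=0$ makes no move. We write $z_i=(X_i,Y_i)$ for the iterates. As in [20], we consider runs of ScaledASD whose iterates have full rank. Lem. 3.5 shows that this excludes only a null set of starting points.

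Let $D_k$ be the diagonal $0$–$1$ matrix marking the observed entries in row $k$. In the inner product $\langle\Delta S_Y,\Delta'\rangle$, step 1 is a steepest descent step for the quadratic $f(\cdot,Y)$. The eigenvalues of its Hessian are those of the $r\times r$ matrices

$$S_Y^{-1/2}\,YD_kY^T\,S_Y^{-1/2},\qquad k=1,\dots,m. \tag{2}$$

Let $\chi_x$ be the ratio of the largest to the smallest of these $mr$ eigenvalues, with $\chi_x=\infty$ if some $YD_kY^T$ is singular. Define $\chi_y$ in the same way for step 2, and set

$$\chi(X,Y)=\max\{\chi_x,\chi_y\}.$$

Thus $\chi<\infty$ exactly when both subproblems have unique solutions. This is an open condition, under which $X$ and $Y$ have full rank and $\chi$ is continuous. For ScaledASD, $\chi$ depends only on $\Omega$ and on the row and column spaces of $XY$.

## 3. Convergence analysis

**Theorem 3.1.** *Let the data be arbitrary, and let $z^*$ be a limit point of ASD or ScaledASD.*

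1. *The point $z^*$ is stationary, whether or not it has full rank.*
2. *If $\chi(z^*)<\infty$, then $z_i\to z^*$ and $\sum_i\|z_{i+1}-z_i\|<\infty$.*
3. *Outside a Lebesgue null set of starting points, $\chi(z^*)<2$ implies $\nabla^2f(z^*)\succeq0$.*

Parts 1 and 2 use standard arguments and are Lems. 3.2 and 3.3. Part 3 is the main assertion and follows from Lems. 3.4–3.6. In this section, positive constants $c,C$ may depend on the problem and on $z^*$.

### 3.1. Convergence of the whole sequence

**Lemma 3.2.** *Every limit point is stationary.*

*Proof.* Step 1 decreases $f$ by $\delta=\langle RY^T,d\rangle^2/(2\|P_\Omega(dY)\|_F^2)$ and changes $R$ by a matrix of Frobenius norm $\sqrt{2\delta}$. We claim that

$$\|RY^T\|_F\le\|Y\|\sqrt{2\delta}.$$

For ASD this follows from $\|P_\Omega(dY)\|_F\le\|d\|_F\|Y\|$. For ScaledASD, $dY=R\Pi$, where $\Pi$ projects onto the row space of $Y$. Hence $2\delta\ge\|R\Pi\|_F^2$, and the claim follows from $RY^T=R\Pi Y^T$.

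The same holds for step 2. If that step decreases $f$ by $\delta'$, then after it $\|X^TR\|_F\le2\|X\|\sqrt{2\delta'}$. Since $f\ge0$, the decreases tend to zero. So $\nabla f(z_i)\to0$ along every bounded subsequence. □

**Lemma 3.3.** *If a limit point $z^*$ has $\chi(z^*)<\infty$, then the sequence converges to it with finite length.*

*Proof.* We follow [1]. Near $z^*$ the stepsizes lie between two positive constants, because $1/t$ and $1/s$ are Rayleigh quotients of the block Hessians. Step 1 changes $\nabla_Yf$ by at most $C\|\nabla_Xf\|$. Hence, for $z_i$ in a small ball around $z^*$,

$$f(z_i)-f(z_{i+1})\ge c\|\nabla f(z_i)\|^2,\qquad\|z_{i+1}-z_i\|\le C\|\nabla f(z_i)\|.$$

The numbers $e_i=f(z_i)-f(z^*)$ decrease to zero. The Łojasiewicz inequality for the polynomial $f$ gives $\alpha\in(0,1)$ such that $|f(z)-f(z^*)|^\alpha\le C\|\nabla f(z)\|$ near $z^*$. By concavity,

$$\|z_{i+1}-z_i\|\le C\big(e_i^{1-\alpha}-e_{i+1}^{1-\alpha}\big)$$

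while $z_i$ is in the ball; both sides vanish if $e_i=0$. Sum this from an index at which $z_i$ is sufficiently close to $z^*$. The sequence then never leaves the ball and has finite length. □

### 3.2. Avoidance of strict saddles

The stepsize has no limit as the gradient tends to zero. Nevertheless, its variation contributes only a reflection to the derivative of a step.

**Lemma 3.4.** *Let $H\succeq0$ act on a Euclidean space. For $g=He\ne0$ put $t=\langle g,g\rangle/\langle g,Hg\rangle$ and $\Phi(e)=e-tg$, and put $\Phi(0)=0$. Where $g\neq0$,*

$$D\Phi(e)=\Big(I-\frac{2gg^TH}{\langle g,Hg\rangle}\Big)(I-tH). \tag{3}$$

*If $H\succ0$ has condition number $\chi$, then $\Phi$ is $(\chi-1)$-Lipschitz in the norm $\|e\|_H=\langle e,He\rangle^{1/2}$.*

*Proof.* The derivative of $t$ with respect to $e$ in direction $h$ is $2\langle g,H(I-tH)h\rangle/\langle g,Hg\rangle$, which gives (3). The first factor in (3) is a reflection preserving $\|\cdot\|_H$. The eigenvalues of $tH$ lie in $[1/\chi,\chi]$, so the second factor has norm at most $\chi-1$. Since $\Phi$ is continuous at zero, integration along segments proves the claim. □

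**Lemma 3.5.** *Under either half step, preimages of null sets are null. In particular, ScaledASD is well defined for almost every starting point.*

*Proof.* Step 1 is a rational map of $(X,Y)$. It suffices to find one point at which its Jacobian determinant is nonzero, since it is then a local diffeomorphism outside a proper algebraic set. By (3), that determinant is $-\det(I-tH)$, where $H$ is the Hessian of $f(\cdot,Y)$.

Choose $(k',j)\notin\Omega$, and then $(k,j),(k',j')\in\Omega$. Let the first row of $Y$ have entries $\sqrt3/2$ at $j$, $1/2$ at $j'$, and zero elsewhere. Let the other rows be distinct coordinate vectors supported outside $\{j,j'\}$. Then $S_Y=I$ and the matrices (2) are diagonal. Their first entries for $k'$ and $k$ are $1/4$ and at least $3/4$.

Thus $H$ has two distinct positive eigenvalues. As $X$ varies, the gradient covers the range of $H$, so $1/t$ takes a continuum of values. One of these is not an eigenvalue of $H$. Step 2 is symmetric, and the rank deficient pairs form a null set. □

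The next lemma compares two trajectories by an invariant cone argument. The idea that trapped points form a thin set along a direction of negative curvature also appears in [14].

**Lemma 3.6.** *A strict saddle $z^*$ with $\chi(z^*)<2$ is the center of an open ball such that the points whose iterates all remain in the ball form a null set.*

*Proof.* Write

$$H=\nabla^2f(z^*)=\begin{pmatrix}A&B\\B^T&A'\end{pmatrix},\qquad q(\zeta)=\langle\zeta,H\zeta\rangle,$$

where $A,A'\succ0$. Take $z,\tilde z$ within distance $\varrho$ of $z^*$, and let $\zeta=z-\tilde z=(\xi,\eta)$. All $o(\cdot)$ terms below are uniform as $\varrho\to0$. A half step keeps both points within $O(\varrho)$ of $z^*$.

The minimizer $\hat X(Y)$ of $f(\cdot,Y)$ is smooth near $Y^*$, with $\hat X(Y^*)=X^*$ and derivative $-A^{-1}B$ there. Step 1 has the form

$$X\mapsto\hat X(Y)+\Phi_Y(e),\qquad e=X-\hat X(Y),$$

with $\Phi_Y$ as in Lem. 3.4. This map is smooth in $(Y,e)$ for $e\ne0$, and $\Phi_Y$ is homogeneous of degree one. Therefore

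$$\|\Phi_Y(\tilde e)-\Phi_{\tilde Y}(\tilde e)\|\le C\|\tilde e\|\|\eta\|=o(\|\zeta\|).$$

Let $\zeta'=(\xi',\eta)$ be the difference after step 1. Put $w=\xi+A^{-1}B\eta$ and $w'=\xi'+A^{-1}B\eta$. Then

$$w=e-\tilde e+o(\|\zeta\|),\qquad w'=\Phi_Y(e)-\Phi_Y(\tilde e)+o(\|\zeta\|).$$

By Lem. 3.4 and continuity, $\|w'\|_A\le\gamma\|w\|_A+o(\|\zeta\|)$ for a fixed $\gamma<1$. The quantity $q(\zeta)-\|w\|_A^2$ depends only on $\eta$, and $Aw=(H\zeta)_x$. Hence

$$q(\zeta')\le q(\zeta)-c\|(H\zeta)_x\|^2+o(\|\zeta\|^2),\qquad\|\zeta'-\zeta\|\le C\|(H\zeta)_x\|+o(\|\zeta\|).$$

Step 2 obeys the same estimates with $(H\zeta')_y$, which differs from $(H\zeta)_y$ by at most $C\|\zeta'-\zeta\|$. So the difference $\zeta_+$ after a full iteration satisfies

$$q(\zeta_+)\le q(\zeta)-c\|H\zeta\|^2+o(\|\zeta\|^2),\qquad\|\zeta_+-\zeta\|\le C\|H\zeta\|+o(\|\zeta\|). \tag{4}$$

Let $q_a(\zeta)=q(\zeta)+a\|\zeta\|^2$, with $0<a<|\lambda_{\min}(H)|$. We have $|q(\zeta)|\le C\|H\zeta\|^2$ even when $H$ is singular. Consequently, if $q_a(\zeta)<0$, both $a\|\zeta\|^2$ and $|q_a(\zeta)|$ are at most $C\|H\zeta\|^2$. In that case (4) gives

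$$q_a(\zeta_+)\le q_a(\zeta)-\big(c-C\sqrt a-o(1)/a\big)\|H\zeta\|^2.$$

Choosing first $a$ and then $\varrho$ small, we obtain $q_a(\zeta_+)\le(1+c')q_a(\zeta)$ with $c'>0$.

Thus two trajectories with $q_a(\zeta)<0$ cannot both remain in the ball. Every line parallel to an eigenvector for $\lambda_{\min}(H)$ therefore meets the trapped set at most once. That set is Borel, so it is null by Fubini's theorem. □

*Proof of Thm. 3.1, part 3.* Countably many of the balls in Lem. 3.6 cover all strict saddles with $\chi<2$. If such a saddle is a limit point, Lem. 3.3 shows that the sequence eventually remains in one of these balls. Some iterate then lies in one of countably many null sets. By Lem. 3.5, the corresponding starting points form a null set. □

### 3.3. An attracting saddle

The condition $\chi<2$ in part 3 cannot be replaced by $\chi<\infty$.

**Proposition 3.7.** *There is a problem with $m=n=8$ and $r=1$ for which both algorithms converge, from a nonempty open set of starting points, to strict saddles with $\chi<21$.*

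*Proof.* For $r=1$ the algorithms coincide, and we use the stepsizes of ASD. Let $\Omega$ consist of five fully observed blocks on disjoint rows and columns, with data

$$\binom{\sqrt2}{0},\quad\binom{3\sqrt2}{0},\quad(\sqrt2\ \ 0),\quad(3\sqrt2\ \ 0),\quad\operatorname{diag}(\sqrt{40},\beta),\qquad\beta=\sqrt{72}.$$

Consider the stationary point whose leading factor entries $(x_b,y_b)$ in these blocks are

$$(\sqrt2,1),\quad(\sqrt2,3),\quad(1,\sqrt2),\quad(3,\sqrt2),\quad(\sqrt{20},\sqrt2),$$

and whose other entries vanish. It has $\chi=20$. We use the following local coordinates:

- $v\in\mathbb R^5$ lists the $y_b$, and equals $v^*$ at this point;
- $\xi\in\mathbb R^2$ lists the second entries of $X$ in blocks 1 and 2;
- $\eta\in\mathbb R^2$ lists the second entries of $Y$ in blocks 3 and 4;
- $w\in\mathbb R^7$ lists the five leading residuals and the second entries $(x,y)$ in block 5.

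Every point with $\xi,\eta,w$ equal to zero is a strict saddle, because the Hessian in $(x,y)$ has determinant $40-72$.

First prescribe a cycle of two iterations, with $t=s=1/2$ and then $t=s=1/8$, and linearize at $v^*$. Each coordinate of $\xi$ and $\eta$ is multiplied by $(1-a/2)(1-a/8)=7/16$, where $a\in\{1,9\}$. The leading residuals are multiplied by factors $1-ty_b^2$ and $1-sx_b^2$, one of which is zero. Finally,

$$(x,y)\to(\beta y/2,\,y)\to(\beta y/2,\,9y)\to(3\beta y/2,\,9y)\to(3\beta y/2,\,0).$$

The linearized action on $w$ is thus nilpotent and does not involve $\xi,\eta$. Choose a norm on $w$ in which this action has norm at most $1/16$.

Now use exact line-search. Put $h=\|w\|+\|\xi\|^2+\|\eta\|^2$, $a_b=y_b^2$ and $q=(a_2\xi_2)^2/(a_1\xi_1)^2$. Two entries of $\nabla_Xf$ are $a_1\xi_1$ and $a_2\xi_2$, and the others are $O(h)$. When $q$ is near $1/7$ or $7$ and $h/\|\xi\|$ is small, step 1 therefore satisfies

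$$\frac1t=\frac{a_1+a_2q}{1+q}+O(h/\|\xi\|),\qquad q\mapsto\frac1q+O(h/\|\xi\|). \tag{5}$$

For $(a_1,a_2)=(1,9)$, the values $q=1/7$ and $q=7$ give the prescribed stepsizes. Step 2 obeys the same formulas for the analogous ratio $q'$ formed from $\eta$. Each half step changes the leading factor entries by $O(h)$.

Suppose that at the start of cycle $k$,

$$\|(v,q,q')-(v^*,\tfrac17,\tfrac17)\|<\delta,\qquad\varepsilon(\tfrac25)^k<\|\xi\|,\|\eta\|<2\varepsilon2^{-k},\qquad\|w\|<\varepsilon^{3/2}4^{-k}. \tag{6}$$

Take $\delta$ small, and then $\varepsilon$ small. None of the factors $1-a/2$, $1-a/8$ vanishes, so the errors in (5) are $O(\sqrt\varepsilon(5/8)^k)$ throughout the cycle. The stepsizes are then within $O(\delta+\sqrt\varepsilon)$ of the prescribed ones.

Consequently the cycle multiplies each coordinate of $\xi,\eta$ by a number in $(2/5,1/2)$. The new $w$ has norm at most $\|w\|/8+O(\varepsilon^24^{-k})$. The triple $(v,q,q')$ changes by $O(\sqrt\varepsilon(5/8)^k)$, and these changes sum to less than $\delta/2$.

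Start in the nonempty open set where (6) holds for $k=0$ with $\delta/2$ in place of $\delta$. By induction (6) holds for all $k$, and the iterates converge to one of the saddles above. □

## 4. Random matrix completion problems

Let $Z^0=U^0\Sigma(V^0)^T$ be a fixed matrix of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r$ and $\kappa=\sigma_1/\sigma_r$. Each entry is observed independently with probability $p\le1/2$.

For a matrix $Z$, let $\operatorname{lev}(Z)$ be the largest diagonal entry of the orthogonal projectors onto its column and row spaces. We assume the incoherence condition $\operatorname{lev}(Z^0)\le\ell_0:=\mu r/m$, and put

$$\Lambda(\ell)=\ell\big(\log n+\log^2(2n\ell)\big).$$

**Theorem 4.1.** *There is an absolute constant $C$ such that each of the following holds with probability at least $1-n^{-10}$.*

1. *Let $p\ge C\Lambda(\ell_0\min\{\kappa^2,r\})$. For almost every starting point, if ASD or ScaledASD has a limit point $(X^*,Y^*)$ with $\chi<2$, then the whole sequence converges to it and $X^*Y^*=Z^0$.*
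2. *Let $p\ge C\Lambda(\ell_0)$. The same holds for limit points that also satisfy $\operatorname{lev}(X^*Y^*)\le\ell_0$.*

*On either event, every factorization of $Z^0$ meets these conditions for ScaledASD. Every run of ScaledASD converging to such a factorization satisfies, for all large $i$,*

$$\|X_{i+1}Y_{i+1}-Z^0\|_F\le\tfrac14\|X_iY_i-Z^0\|_F.$$

In view of Thm. 3.1, the task is to show that all other stationary points of this kind are strict saddles. This follows from Lems. 4.2–4.4.

### 4.1. A uniform sampling estimate

For $\ell\ge\ell_0$, consider pairs of representations

$$Q=AV^T+U^0B^T=UB'^T+A'(V^0)^T, \tag{7}$$

where $U,V$ have any number of columns and all their rows have squared norm at most $\ell$. Let $\|Q\|_{(\ell)}$ be the infimum of $\max\{\|A\|_F,\|B\|_F,\|A'\|_F,\|B'\|_F\}$ over such pairs.

This quantity is homogeneous and subadditive. Indeed, representations of sizes $s_1,s_2$ combine through $[A_1/\sqrt\lambda,\ A_2/\sqrt{1-\lambda}]$ and $[\sqrt\lambda V_1,\ \sqrt{1-\lambda}V_2]$, with $\lambda=s_1/(s_1+s_2)$.

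Let $T=\{A(V^0)^T+U^0B^T\}$ be the tangent space at $Z^0$. Then

$$\|W\|_{(\ell)}\le\|W\|_F\quad(W\in T),\qquad\|Z^0-Z\|_{(\ell)}\le\|Z^0-Z\|_F\quad(\operatorname{lev}(Z)\le\ell). \tag{8}$$

For the second bound, let $V$ be an orthonormal basis of the row space of $Z$, and write $Q=Z^0-Z$ as $(QV)V^T+Q(I-VV^T)$. The last term has its columns in the range of $U^0$. The other representation is symmetric. The first bound follows in the same way with $V=V^0$.

**Lemma 4.2.** *For $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, if $p\ge C_\varepsilon\Lambda(\ell)$, the following holds with probability at least $1-n^{-10}$. Every row and column contains between $2/3$ and $3/2$ times its expected number of samples, and for all $Q$,*

$$\operatorname{dev}(Q):=\big|\,p^{-1/2}\|P_\Omega Q\|_F-\|Q\|_F\big|\le\varepsilon\big(\|Q\|_{(\ell)}+\|Q\|_F\big). \tag{9}$$

Related estimates appear in [7, 17, 23]. The proof counts approximations one scale at a time, in the manner of Haviv and Regev [13], and builds them from random hyperplane signs [5, 10]. Having both representations in (7) lets the description length of each row and column be governed by its own weight.

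*Proof.* Since $\ell\ge1/m$, we have $mp\ge C_\varepsilon\log n$. We may thus assume that $n$ is large in terms of $\varepsilon$ and that $\ell\le1$. Chernoff's inequality gives the sample counts with failure probability at most $n^{-12}$.

Let $\delta_{kj}$ be the indicator of $(k,j)\in\Omega$. Fix a small $\eta=\eta(\varepsilon)$, and put $\theta=n\ell$ and $\rho=\eta/\sqrt\theta$. By homogeneity it suffices to treat (7) with all four Frobenius norms at most one. After projecting onto the spans of their rows, we may assume that $U,V$ have at most $n$ columns.

*Weights.* Let $w_k$ be the least integer power of two that is at least $\sqrt\ell\max\{\|a_k\|,\|a_k'\|,n^{-1/2}\}$, where $a_k,a_k'$ are the rows of $A,A'$. Define column weights $w_j$ from $B,B'$ in the same way, and let $w_{kj}=\max\{w_k,w_j\}$. A weight has at most $n$ possible values. Summing over all rows and columns $\iota$,

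$$\sum_\iota w_\iota^2\le24\ell. \tag{10}$$

Rescale the rows of the factors to have norm at most one. Pad them to unit vectors in $\mathbb R^{n+2}$, using different extra coordinates for left and right factors. Then (7) becomes

$$Q_{kj}=w_k\langle\hat a_k,\hat v_j\rangle+w_j\langle\hat u^0_k,\hat b_j\rangle=w_j\langle\hat u_k,\hat b'_j\rangle+w_k\langle\hat a'_k,\hat v^0_j\rangle. \tag{11}$$

The vectors $\hat u_k^0,\hat v_j^0$ do not depend on $Q$. Each row and each column has three vectors that do.

*Records.* Let $g=(g_1,g_2,\dots)$ be independent standard Gaussian vectors, independent of $\Omega$. For unit vectors $x,y$, let $\psi$ be the fraction of $l\le K$ for which $\langle g_l,x\rangle$ and $\langle g_l,y\rangle$ have different signs. Its mean is $\arccos\langle x,y\rangle/\pi$, so Hoeffding's inequality gives

$$\mathbb P\big(|\cos(\pi\psi)-\langle x,y\rangle|>s\big)\le2e^{-2Ks^2/\pi^2}. \tag{12}$$

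At a scale $\tau\in2^{\mathbb Z}$, call $\iota$ *active* if $w_\iota>\eta\tau/2$, and *saturated* if $w_\iota>\tau/\rho$. Saturated indices are active. Set

$$K_\iota=\lceil C_1(w_\iota/\tau)^2\log(2\theta)\rceil,$$

where $C_1=C_1(\eta)$ makes the bound in (12) at most $\rho^2$ for $K=K_\iota$ and $s=\eta\tau/(2w_\iota)$. The *record* of $Q$ at scale $\tau$ lists the active indices and their weights. For each active unsaturated index, it also lists the first $K_\iota$ signs of its three vectors.

If neither $k$ nor $j$ is saturated, define an estimate $\hat Q_{kj}$ as follows. Use the first expression in (11) if $w_k\le w_j$, and the second otherwise. Drop any term whose prefactor $w_\iota$ belongs to an inactive index. In each remaining term, estimate the inner product by $\cos(\pi\psi)$ using $K_\iota$ signs.

This estimate is determined by $g$ and the record. The reason is that the term involving two unknown vectors always carries the smaller weight. We have $|\hat Q_{kj}|,|Q_{kj}|\le2w_{kj}$, and $|\hat Q_{kj}-Q_{kj}|\le\eta\tau$ except with probability $2\rho^2$.

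Put $\varphi_\tau(x)=\min\{x^2,4\tau^2\}-\min\{x^2,\tau^2\}$. This function is $4\tau$-Lipschitz, takes values in $[0,3\tau^2]$ and vanishes for $|x|\le\tau$. Also $\sum_\tau\varphi_\tau(x)=x^2$. Let $F^\tau_{kj}=0$ if $k$ or $j$ is saturated, and $F^\tau_{kj}=\varphi_\tau(\hat Q_{kj})$ otherwise. For $F=\sum_\tau F^\tau$,

$$\mathbb E_g|Q_{kj}^2-F_{kj}|\le22\eta Q_{kj}^2+12\rho^2w_{kj}^2. \tag{13}$$

Indeed, accurate estimates contribute at most $4\eta\sum_{\tau\le2|Q_{kj}|}\tau^2$. Inaccurate ones contribute at most $2\rho^2\sum_{\tau\le w_{kj}}3\tau^2$. The saturated scales $\tau<\rho w_{kj}$ contribute at most $4\rho^2w_{kj}^2$.

*Union bound.* Only scales $\eta/n\le\tau\le2$ can contribute to $F$, and there are at most $n$ of them. An empty record gives $F^\tau=0$. Assign to a record the cost

$$c_\tau=\sum_{\iota\text{ active}}20\log n+\sum_{\iota\text{ active, unsaturated}}3K_\iota.$$

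At one scale, the sum of $e^{-c_\tau}$ over all nonempty records is at most $(1+n^{-19})^{2n}-1\le4n^{-18}$. For fixed $g$ and a fixed record, Bernstein's inequality gives, with failure probability at most $2e^{-c_\tau}$,

$$\Big|\sum_{k,j}(\delta_{kj}-p)F^\tau_{kj}\Big|\le\eta p\sum_{k,j}F^\tau_{kj}+\frac{4\tau^2c_\tau}{\eta}. \tag{14}$$

Thus, for each $g$, (14) holds for all scales and records with failure probability at most $n^{-12}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2n^{-12}$ the set $\Omega$ has the following property: (14) holds for all scales and records on a set of $g$ of probability at least $1/2$. Fix such an $\Omega$ that also has the stated sample counts.

*Summation.* Now fix $Q$. An index is active and unsaturated at no more than $C_\eta\log(2\theta)$ scales. Moreover, $\sum_\tau\tau^2\le C_\eta w_\iota^2$ over the scales at which it is active. By (10),

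$$\sum_\tau\tau^2c_\tau\le C_\eta\sum_\iota w_\iota^2\big(\log n+\log^2(2\theta)\big)\le C'_\eta\Lambda(\ell).$$

Put $S_\Omega=\|P_\Omega Q\|_F^2$, $S=p\|Q\|_F^2$ and $E=\sum_{k,j}(\delta_{kj}+p)|Q_{kj}^2-F_{kj}|$. The sample counts and (10) give $\sum_{k,j}(\delta_{kj}+p)w_{kj}^2\le60\theta p$. By (13) and Markov's inequality,

$$E\le66\eta(S_\Omega+S)+2160\eta^2p$$

on a set of $g$ of probability at least $2/3$. Some $g$ therefore satisfies both this bound and (14). Summing (14) over the scales,

$$|S_\Omega-S|\le E+\eta(S+E)+C''_\eta\Lambda(\ell)\le133\eta(S_\Omega+S)+4320\eta^2p+C''_\eta\Lambda(\ell).$$

For small $\eta$ and large $C_\varepsilon$ this yields $|S_\Omega-S|\le\varepsilon^2(S+p)$, which implies (9). □

### 4.2. Stationary points with well conditioned subproblems

The next lemma does the work usually done by a penalty or an incoherence assumption. Write

$$[\![Q]\!]=\|Q\|_F+p^{-1/2}\|P_\Omega Q\|_F,$$

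so that $\operatorname{dev}(Q+Q')\le\operatorname{dev}(Q)+[\![Q']\!]$.

**Lemma 4.3.** *Assume the conclusions of Lem. 4.2, with $\varepsilon\le1/10$ and $\ell\ge900\varepsilon^{-2}\ell_0\min\{\kappa^2,r\}$. Let $(X,Y)$ be stationary with $\chi<2$, and put $N=Z^0-XY$. Then there is a matrix $Q$ such that*

$$\|Q\|_{(\ell)}\le2\|N\|_F,\qquad[\![N-Q]\!]\le\varepsilon\|N\|_F. \tag{15}$$

*Proof.* Since $\chi<2$, each $YD_kY^T$ lies between half and twice the average of these matrices in the semidefinite order. By the column counts, that average lies between $\frac23pYY^T$ and $\frac32pYY^T$. So for every $k$ and every $y$ in the row space of $Y$,

$$\tfrac p3\|y\|^2\le\sum_{j:(k,j)\in\Omega}y_j^2\le3p\|y\|^2. \tag{16}$$

By stationarity, every row of $P_\Omega N$ is orthogonal to the row space of $Y$. Both facts have analogues for columns. Write $Z=XY$, and use a subscript $k$ for the $k$th row.

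*The case $\kappa^2\le r$.* Stationarity gives $\|(P_\Omega Z)_k\|\le\|(P_\Omega Z^0)_k\|$. The matrix consisting of row $k$ of $Z^0$ and zeros elsewhere lies in $T$. Hence (8), (9) and (16) give

$$\|Z_k\|^2\le6\|Z^0_k\|^2\le6\sigma_1^2\ell_0,$$

and likewise for columns.

Put $c=\varepsilon/6$. Split the singular value decomposition as $Z=Z'+Z''$, where $Z'$ keeps the singular values that are at least $c\sigma_r$. Then $\operatorname{lev}(Z')\le6\kappa^2\ell_0/c^2\le\ell$. Let $Q=Z^0-Z'$ and $s=\operatorname{rank}Z''$. Since $Z'$ has rank $r-s$, we have $\|Q\|_F\ge\sqrt s\,\sigma_r$, and so $\|Z''\|_F\le c\|Q\|_F$.

As $N-Q=-Z''$, it follows that $\|Q\|_F\le2\|N\|_F$. Now (8) gives the first bound in (15), and (16) gives $[\![Z'']\!]\le3\|Z''\|_F\le\varepsilon\|N\|_F$.

*The case $r<\kappa^2$.* Let $U,V$ be orthonormal bases of the column and row spaces of $Z$. Write

$$G=N(I-VV^T)=U^0B^T,\qquad G'=(I-UU^T)N=A'(V^0)^T,$$

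where $\|B\|_F,\|A'\|_F\le\|N\|_F$. Call row $k$ *heavy* if $\|U_k\|^2>\ell$, and define heavy columns using $V$. Let $\Pi_1,\Pi_2$ be the coordinate projectors onto the heavy rows and columns, and let $\bar\Pi_a=I-\Pi_a$.

There are at most $r/\ell$ heavy rows. By the column version of (16), each column has at most $3pr/\ell$ observed entries in heavy rows. Since $G_{kj}^2\le\ell_0\|B_j\|^2$, it follows that

$$[\![\Pi_1G]\!]\le3c\|N\|_F,\qquad c=\sqrt{r\ell_0/\ell}\le\varepsilon/30.$$

Apply stationarity to $N=NVV^T+G$. It gives $\|(P_\Omega(NVV^T))_k\|\le\|(P_\Omega G)_k\|$ for every $k$. By (16), $[\![\Pi_1NVV^T]\!]\le3[\![\Pi_1G]\!]$, and therefore $[\![\Pi_1N]\!]\le12c\|N\|_F$. Symmetrically, $[\![G'\Pi_2]\!]\le3c\|N\|_F$ and $[\![N\Pi_2]\!]\le12c\|N\|_F$.

Define

$$Q=\bar\Pi_1N\bar\Pi_2+\Pi_1G\bar\Pi_2+\bar\Pi_1G'\Pi_2.$$

The preceding bounds give $[\![N-Q]\!]\le30c\|N\|_F\le\varepsilon\|N\|_F$. Also,

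$$Q=\big[\bar\Pi_1NV,\ \bar\Pi_1A'\big]\big[\bar\Pi_2V,\ \Pi_2V^0\big]^T+U^0(\bar\Pi_2B)^T.$$

This is the first representation in (7), with size at most $\sqrt2\|N\|_F$. The second is symmetric. □

The direction of negative curvature in the next lemma, and the bound (18), are due to Ge, Jin and Zheng [8].

**Lemma 4.4.** *Assume (9) with $\varepsilon=1/100$. Let $(X,Y)$ be a full rank stationary point such that $N=Z^0-XY$ is nonzero and satisfies (15) for some $Q$. Then $(X,Y)$ is a strict saddle.*

*Proof.* By (8), (9) and (15), every $W\in T$ satisfies

$$\operatorname{dev}(N+W)\le\operatorname{dev}(Q+W)+\varepsilon\|N\|_F\le\varepsilon(5\|N\|_F+2\|W\|_F). \tag{17}$$

The linear maps $(X,Y)\mapsto(XM,M^{-1}Y)$ preserve $f$, so we may assume $X^TX=YY^T$. Choose a factorization $Z^0=X^0Y^0$ balanced in the same way. Stack $X$ and $Y^T$ into a matrix $F$, and stack $X^0$ and $(Y^0)^T$ into $F_0$. After rotating the second factorization, $F^TF_0$ is symmetric and positive semidefinite. With $\Gamma=F-F_0$, expansion gives

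$$\|FF^T-F_0F_0^T\|_F^2=\tfrac12\|\Gamma^T\Gamma\|_F^2+\tfrac12\|\Gamma^T\Gamma-2F^T\Gamma\|_F^2+2\langle F^TF_0,\Gamma^T\Gamma\rangle.$$

By balance, the left side equals $4\|N\|_F^2-2\|X^TX^0-Y(Y^0)^T\|_F^2$. Hence $\Delta=(X-X^0)(Y-Y^0)$ satisfies

$$\|\Delta\|_F^2\le\tfrac14\|\Gamma^T\Gamma\|_F^2\le2\|N\|_F^2. \tag{18}$$

In the direction $(X-X^0,Y-Y^0)$, the derivative of $XY$ is $\Delta-N$. Stationarity gives $\langle P_\Omega N,\Delta-N\rangle=0$. The second derivative of $f$ in this direction is therefore

$$\|P_\Omega(\Delta-N)\|_F^2-2\langle P_\Omega N,\Delta\rangle=\|P_\Omega\Delta\|_F^2-3\|P_\Omega N\|_F^2.$$

Now $\Delta+N=2Z^0-XY^0-X^0Y$ lies in $T$. Apply (17) with $W=0$ and with $W=-(\Delta+N)$. By (18), the second derivative is at most

$$p\big((\sqrt2+10\varepsilon)^2-3(1-5\varepsilon)^2\big)\|N\|_F^2<0.\qquad\square$$

*Proof of Thm. 4.1.* Apply Lem. 4.2 with $\varepsilon=1/100$. Take $\ell=900\varepsilon^{-2}\ell_0\min\{\kappa^2,r\}$ for part 1, and $\ell=\ell_0$ for part 2. The sample counts and $p\le1/2$ imply the standing assumptions of Sec. 2.

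By Thm. 3.1, for almost every start a limit point with $\chi<2$ is the limit of the sequence, is stationary, and is not a strict saddle. It satisfies (15), by Lem. 4.3 in part 1 and by (8) with $Q=N$ in part 2. Lem. 4.4 then forces $X^*Y^*=Z^0$.

It remains to prove the assertions on ScaledASD. By (8) and (9), the ratio $\|P_\Omega W\|_F^2/(p\|W\|_F^2)$ lies in $[0.98^2,1.02^2]$ for nonzero $W\in T$. So $\chi<2$ at every factorization of $Z^0$.

Near such a factorization, the same ratio lies in $[0.95,1.05]$ on the tangent space at $XY$. The compression of $I-tP_\Omega$ to that space therefore has norm at most $0.1/0.95<1/9$. The component of the error $N=Z^0-XY$ normal to that space is $O(\|N\|_F^2)$.

Let $\Pi$ project onto the row space of $Y$. Step 1 produces the error $N'=N-t(P_\Omega N)\Pi$. For small $N$,

$$\|N'\Pi\|_F\le\tfrac19\|N\|_F,\qquad\|N'\|_F\le1.01\|N\|_F.$$

Let $\Pi'$ project onto the new column space. Step 2 likewise produces an error $N''$ with $\|\Pi'N''\|_F\le\frac19\|N'\|_F$. Finally, $(I-\Pi')N''=(I-\Pi')N'$ has norm at most $\|N'\Pi\|_F+O(\|N'\|_F^2)$. Hence $\|N''\|_F\le\frac14\|N\|_F$. □

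## 5. Conclusion

The stationarity theorem of [20] can be strengthened whenever the subproblems at a limit point have condition number below two. For almost every start, the algorithm then converges to a point with positive semidefinite Hessian, and under random sampling it recovers $Z^0$. The condition is computed from small $r\times r$ matrices as in (2) and requires no knowledge of $Z^0$.

Three questions remain open. The largest admissible bound on $\chi$ in Thm. 3.1 is only shown to lie between $2$ and $21$. We do not know whether the factor $\min\{\kappa^2,r\}$ in Thm. 4.1 is needed when the limit is not assumed incoherent. Finally, we have not estimated the probability that a random start produces a limit point with $\chi<2$. For ScaledASD, Thm. 4.1 shows that this equals the probability of converging to a factorization of $Z^0$.
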